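# Identifying Overlapping Topic Hierarchies: The Exceptional Dirichlet Concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-directed topic model is a mixture of latent Dirichlet allocation (LDA) components, one for each root-to-leaf path in a tree of topics. Existing identifiability results separate the components by their affine hulls, and the hierarchy can be lost when two hulls coincide. We ask for which Dirichlet concentrations $\alpha$ this can happen. If the topics on each path are affinely independent, it happens only at $\alpha=1$. The same holds if every internal node branches and no path has three collinear topics. For non-integer $\alpha$, no geometric condition is needed. By contrast, LDA mixtures without a tree structure fail to be identifiable at every positive integer. Our results hold for documents of an explicit finite length, and yield posterior contraction at the parametric rate.

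## 1 Introduction

Hierarchical topic models arrange the themes of a corpus in a rooted tree, with general topics near the root and specialized ones at the leaves (Blei et al., 2010). A document picks one path and mixes the topics on it as in the LDA (Blei et al., 2003). The fitted tree is meant to be interpreted, so it matters whether a second tree could explain the same data.

Chakraborty, Lei and Nguyen (2024), hereafter CLN, studied this problem for finite trees. Each path spans a polytope. They identify these polytopes from arbitrarily long documents, provided that polytopes of equal dimension have different affine hulls. This is their Assumption (B1). It fails, for instance, whenever two paths span the affine hull of all the topics. To justify it, they cut a planar region into triangles in two ways and obtain two hierarchies with one distribution. These examples rely on the uniform allocation, $\alpha=1$, which shows no trace of the cuts.

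We ask: *for which $\alpha$ can overlapping polytopes conceal a topic hierarchy?* Every positive integer is a candidate, because the component densities are then piecewise polynomial and satisfy many linear relations. The tree structure turns out to exclude most of these relations. Our contributions are as follows.

- (i) Under either of two conditions that allow arbitrary overlap between paths, $\alpha=1$ is the only exceptional value (Theorem 1). The tree, its size and the path-specific concentrations are all unknown.
- (ii) For non-integer concentrations, every hierarchy is identifiable, even over a two-word vocabulary (Theorem 2).
- (iii) Counterexamples exist at $\alpha=1$ on every branching tree, at every integer if the tree constraint is removed, and at $\alpha=2,3$ if both conditions in (i) are removed (Proposition 2).
- (iv) A document length quadratic in the total path length suffices (Proposition 1). At that fixed length, the posterior contracts at rate $m^{-1/2}$ in the number $m$ of documents (Theorem 4).

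Section 2 reviews earlier work, and Section 3 sets up the model and our main tool. Section 4 treats identifiability, Section 5 treats contraction rates, and Section 6 lists what remains open. Full proofs are in the appendices.

**Notations:** $\Delta^{V-1}$ is the probability simplex in $\mathbb R^V$, $\mathbb N=\{1,2,\dots\}$, and $(a)_k=a(a+1)\cdots(a+k-1)$. The imaginary unit is $\mathrm i$, complex powers are principal, and $\oint$ denotes a contour integral divided by $2\pi\mathrm i$. The total variation distance is $d_{\sf TV}$.

## 2 Preliminaries

### 2.1 The LDA and its mixtures

For a single LDA with known total concentration, three words per document identify linearly independent topics (Anandkumar et al., 2012). Nguyen (2015) obtained contraction rates for the topic polytope as documents grow, and Wang (2019) derived fixed-length rates from first-order identifiability. For $K$ arbitrary distinct topics, $2K-1$ words suffice when the total concentration is known (Do et al., 2025). When it is unknown, the threshold is $2K$ (V. Nguyen and Ho, 2026). These last two results reduce the LDA to a finite mixture, in effect by taking the logarithm of the product in Eq. (1) below. A hierarchy gives a sum of such products, so that reduction is unavailable.

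For several components, the closest results are those of CLN and of Chakraborty and Nguyen (2026). The latter treat low-dimensional measures observed with additive noise and obtain parametric rates for polytope components. Both works allow general allocation laws, and both separate components through distinct affine hulls. H. D. Nguyen and Gupta (2026) study Dirichlet mixtures on one fixed simplex, and show that linear relations split according to the parameters modulo integers. In our problem the supports are unknown and vary between components.

### 2.2 Dirichlet means

Let $\beta$ be Dirichlet with parameters $(a_u)$ summing to $c$, and let $Y=\sum_u\beta_ux_u$ with real $x_u$. The Markov–Krein identity (see Cifarelli and Regazzini, 1990) states that

$$\mathbb E(z-\lambda Y)^{-c}=\prod_u(z-\lambda x_u)^{-a_u}\tag{1}$$

for $\lambda\in\mathbb C$ and large positive $z$. It can be checked by expanding both sides in $1/z$.

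We combine it with three classical ideas. The first is to write the Fourier transform of a polytope as a sum over its vertices (Brion, 1988). Akopyan et al. (2017) study which vertices survive in sums of uniform measures. The second is that the Fourier transform preserves irreducibility of differential equations (see Katz, 1990). The third is Shidlovskii's determinant argument for bounding orders of vanishing (see Bertrand and Beukers, 1985). We prove the versions we need.

## 3 Tree-Directed Topic Models

### 3.1 Model formulation

Let $\mathcal T$ be a rooted tree with $K\ge2$ nodes and $I$ leaves, and let $\rho$ be an injective map from its nodes to $\Delta^{V-1}$. We identify each node with its topic. The $j$th root-to-leaf path is then a set $S_j$ of $J_j\ge2$ points. It has a probability $\pi_j>0$ and a concentration $\alpha_j>0$. Write $\omega=(\mathcal T,\rho,\pi,\alpha)$ and $R=\sum_jJ_j$. Primes refer to a second parameter $\omega'$.

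A *component* is a pair $(S,\alpha)$ with $2\le|S|<\infty$ and $\alpha>0$. Let $G_{S,\alpha}$ be the law of $\sum_{u\in S}\beta_uu$ for $\beta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. The latent measure and the law of an $n$-word document are

$$G_\omega=\sum_{j=1}^I\pi_jG_{S_j,\alpha_j},\qquad P_{n,\omega}(x_1,\dots,x_n)=\int\eta_{x_1}\cdots\eta_{x_n}\,G_\omega(d\eta).$$

**Definition 3.1.** We write $\omega\simeq\omega'$ if the two parameters have the same collection of triples $(S_j,\alpha_j,\pi_j)$. A tree is *branching* if every internal node has at least two children.

**Remark 1.** The relation $\simeq$ is the most that data can determine, since exchanging a node with its only child changes no $S_j$. For branching trees it gives equality of the labelled trees: $w$ is a proper ancestor of $u$ exactly when the paths through $u$ form a proper subset of those through $w$. It always implies that the metric $d_{\mathbb H+}$ of CLN vanishes.

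### 3.2 The contribution of one topic

Call $t\in\mathbb R^V$ *generic* if $\langle t,\cdot\rangle$ separates all the topics under discussion. For a component $(S,\alpha)$ with $J=|S|$, put

$$f_{S,\alpha}(s)=\int e^{\mathrm is\langle t,\eta\rangle}G_{S,\alpha}(d\eta),\qquad d_{uw}=\langle t,u-w\rangle.$$

For $u\in S$, define $A_u$ and $h_k=h_k(u)$ by

$$A_u=\frac{\Gamma(J\alpha)}{\Gamma(\alpha)}\prod_{w\in S\setminus u}(\mathrm id_{uw})^{-\alpha},\qquad \sum_{k\ge0}h_ky^k=\prod_{w\in S\setminus u}\Big(1-\frac y{d_{uw}}\Big)^{-\alpha}.$$

Thus $h_0=1$ and $h_1=\alpha\sum_wd_{uw}^{-1}$. The *series of the component at $u$* is the formal series

$$E_u(S,\alpha)=A_u\,s^{-(J-1)\alpha}\sum_{k\ge0}(1-\alpha)_k\,h_k\,(\mathrm is)^{-k}.$$

**Lemma 3.1.** *For generic $t$, as $s\to+\infty$,*

$$f_{S,\alpha}(s)\sim\sum_{u\in S}e^{\mathrm is\langle t,u\rangle}E_u(S,\alpha).$$

*The expansion may be differentiated termwise in $s$, in $\alpha$ and in the topics. If a finite sum $\sum_jc_jG_{S_j,\alpha_j}$ vanishes, then for every point $u$,*

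$$\sum_{j:\,u\in S_j}c_jE_u(S_j,\alpha_j)=0.\tag{2}$$

Every topic contributes, including those interior to the polytope. The factor $(1-\alpha)_k$ explains the three regimes in this paper. For $\alpha=1$ the series has one term, which records the lines from $u$ to the other topics but not their positions on those lines. For other integers it has at most $\alpha$ terms. For non-integers the factor never vanishes.

**Lemma 3.2.** *Put $\xi_u=\mathrm i\langle t,u\rangle$ and $f_u(s)=\mathbb E[\beta_u\exp(s\sum_w\beta_w\xi_w)]$. Then $f_{S,\alpha}=\sum_uf_u$, and*

$$sf_u'=(s\xi_u-J\alpha)f_u+\alpha\sum_{w\in S}f_w.\tag{3}$$

## 4 Identifiability

### 4.1 Document length

Our first result passes from finite documents to the latent measure. It needs no condition on the topics or concentrations.

**Proposition 1.** *If $P_{n,\omega}=P_{n,\omega'}$ for some $n\ge\binom{R+R'}2$, then $G_\omega=G_{\omega'}$.*

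**Remark 2.**

1. The bound is free of $V$ and $\alpha$. It also makes the identifiability theorems of CLN hold at a finite length.
2. The length must grow with the tree. Take $2I$ equally spaced collinear topics with weights proportional to $\binom{2I-1}k$, $0\le k<2I$. The even and the odd topics have the same moments up to order $2I-2$. Attach each half to the same root off the line, with a common $\alpha$. The two models satisfy (B1), yet agree on documents of $2I-2$ words.

### 4.2 Identifiability theorems

We consider two conditions. Neither restricts how the polytopes of different paths overlap.

- **(G1)** The topics on each path are affinely independent.
- **(G2)** The tree is branching, and no path contains three collinear topics.

CLN recover the hierarchy from the polytopes under their Assumption (A1), that each topic on a path is an extreme point of that path's polytope. For branching trees, (A1) implies (G2).

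**Theorem 1.** *Suppose that $\omega,\omega'$ both satisfy (G1) or both satisfy (G2), and that no concentration of $\omega$ equals $1$. Then the following are equivalent:*

- *(a) $P_{n,\omega}=P_{n,\omega'}$ for some $n\ge\binom{R+R'}2$.*
- *(b) $G_\omega=G_{\omega'}$.*
- *(c) $\omega\simeq\omega'$.*

*Proof sketch:* For $\alpha\ne1$, two terms of the series at one topic determine the whole component. So a topic that is a leaf of both trees identifies a common path. Under (G2), leaves outnumber internal nodes, which forces such a topic to exist. Under (G1) the trees may have no common leaf. We then pass from the relation between simplices to relations between their faces, and show that two trees have too few edges and triangles to support one.

**Theorem 2.** *If no concentration of $\omega$ is an integer, then (a), (b) and (c) are equivalent for every $\omega'$. More generally, suppose that $\sum_jc_jG_{S_j,\alpha_j}=0$ for finitely many distinct components. Then $c_j=0$ whenever $\alpha_j\notin\mathbb N$.*

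*Proof sketch:* For $\alpha\notin\mathbb N$, the functions $f_u$ span an irreducible differential module whose isomorphism class determines $S$. Components with different topic sets therefore cannot cancel.

**Remark 3.**

1. Neither theorem restricts the concentrations of $\omega'$ or the size of its tree.
2. Theorem 2 covers the whole sparse range $0<\alpha<1$. It recovers topics interior to their polytopes, which a Hausdorff distance cannot detect.
3. Unlike the results of CLN, both theorems use the Dirichlet form of the allocation.

### 4.3 Examples of non-identifiability

In the next statement all components share one concentration $\alpha$.

**Proposition 2.**

1. *Let $\alpha=1$. On every branching tree with $\max_jJ_j\le V$, there is a continuum of pairwise inequivalent parameters that satisfy (G1) and (G2) and have the same latent measure.*
2. *For every $\alpha\in\mathbb N$, two different finite mixtures of components with $|S|=2$ have the same latent measure.*
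3. *For $\alpha\in\{2,3\}$ and $V=2$, there are parameters $\omega\not\simeq\omega'$, each with two paths, such that $G_\omega=G_{\omega'}$.*

Hence the set of exceptional concentrations is exactly $\mathbb N$ for unstructured mixtures, and exactly $\{1\}$ for hierarchies under (G1) or (G2). Part 1 extends the subdivision examples of CLN. Part 3 uses equal sums of two powers of polynomials, a classical subject (see Reznick, 2021). For $\alpha=3$ it comes from $1^3+12^3=9^3+10^3$, and the two hierarchies have path probabilities $(1,1728)/1729$ and $(729,1000)/1729$.

## 5 Posterior Contraction Rates

As in CLN, we now fix the tree. Regard $\omega$ as a vector in

$$\bar\Omega=(\Delta^{V-1})^K\times\Delta^{I-1}\times(0,\infty)^I.$$

Points with coinciding topics or a zero path probability are called *degenerate*. They still define $G_\omega$ and $P_{n,\omega}$.

Let $\omega^*$ be non-degenerate. Write $d_*(\omega)$ for the Euclidean distance from $\omega$ to the finite set of parameters on $\mathcal T$ equivalent to $\omega^*$. Let $\Omega_0\subset\bar\Omega$ be a compact set containing $\omega^*$, and assume one of the following.

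- **(H1)** No concentration of $\omega^*$ is an integer.
- **(H2)** No concentration of $\omega^*$ equals $1$. The points of $\Omega_0$ are non-degenerate, and either all satisfy (G1) or all satisfy (G2).

**Theorem 3.** *Under (H1) or (H2), there is $C=C(\omega^*,\Omega_0)>0$ such that, for all $\omega\in\Omega_0$ and $n\ge n_0:=\binom{2R}2$,*

$$d_{\sf TV}(P_{n,\omega},P_{n,\omega^*})\ge C\,d_*(\omega).$$

**Theorem 4.** *Assume (H1) or (H2), and that the true topics have positive entries. Let $\Pi$ be a prior on $\Omega_0$ with $\Pi(d_*\le\epsilon)\asymp\epsilon^D$ as $\epsilon\to0$, for some $D>0$. Fix $n\ge n_0$, and let $X^1,\dots,X^m$ be i.i.d. from $P_{n,\omega^*}$. Then for every $M_m\to\infty$,*

$$\Pi\big(d_*(\omega)>M_m/\sqrt m\ \big|\ X^1,\dots,X^m\big)\to0\quad\text{in probability.}$$

**Remark 4.**

1. The prior condition holds for a continuous density that is positive at $\omega^*$, whether the concentrations are known or estimated. Under (H1), the prior need not keep topics apart.
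2. For known $\alpha$ and common depth $J$, CLN prove the rate $[\log(m\vee n)(1/m+1/n)]^{1/(2[(1\vee\alpha)J-1])}$ for the union of the polytopes. They conjecture a parametric rate at fixed length. Theorem 4 confirms this under (H1) or (H2), for every topic and without linear independence. It does not cover $\alpha=1$.

## 6 Conclusion

Under (G1) or (G2), overlapping polytopes can conceal a hierarchy only when the allocation is uniform. For completely unrestricted hierarchies our classification is incomplete: the exceptional set contains $\{1,2,3\}$ and is contained in $\mathbb N$. We do not know whether it contains an integer $\alpha\ge4$. Nor have we settled integer $\alpha\ge2$ for hierarchies that satisfy (A1) but neither (G1) nor (G2). Finally, the gap between the document lengths $2I-1$ and $\binom{2R}2$ remains open.

## Appendix A: Proofs in Section 3

Take $\lambda=\mathrm is$ in (1), with $s>0$. Both sides continue analytically outside the half-strip $\{\operatorname{Re}z\le0,\ s\min x_u\le\operatorname{Im}z\le s\max x_u\}$. Hankel's formula $e^y=\Gamma(c)\oint e^z(z-y)^{-c}dz$ and Fubini's theorem give

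$$\mathbb Ee^{\mathrm isY}=\Gamma(c)\oint e^z\prod_u(z-\mathrm isx_u)^{-a_u}dz,\tag{4}$$

where the contour runs counterclockwise around the half-strip.

### A.1 Proof of Lemma 3.1

Put $x_u=\langle t,u\rangle$ and $a_u=\alpha$. Let $H$ be the contour at distance $1$ from $(-\infty,0]$. The integrand in (4) is analytic off the rays $\mathrm isx_u+(-\infty,0]$ and decays exponentially to the left. For large $s$, we may therefore replace the contour by the disjoint translates $\mathrm isx_u+H$. This gives the exact formula

$$f_{S,\alpha}(s)=\sum_ue^{\mathrm isx_u}A_u\,s^{-(J-1)\alpha}F_u(1/s),\tag{5}$$

$$F_u(\tau)=\Gamma(\alpha)\oint_He^zz^{-\alpha}\prod_{w\ne u}\Big(1+\frac{\tau z}{\mathrm id_{uw}}\Big)^{-\alpha}dz.$$

On $H$ we have $|\operatorname{Im}z|\le1$, so each bracket has real part at least $1/2$ for small real $\tau$. Every derivative of the integrand in $\tau$, $\alpha$ and the $d_{uw}$ is then bounded, locally uniformly, by $e^{\operatorname{Re}z}$ times a polynomial in $|z|$. Thus $F_u$ is jointly smooth in these variables, including at $\tau=0$.

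Since $\Gamma(\alpha)\oint_He^zz^{k-\alpha}dz=(-1)^k(1-\alpha)_k$, the Taylor series of $F_u$ is $\sum_k(1-\alpha)_kh_k(\tau/\mathrm i)^k$. This proves the expansion and its differentiability. For unequal $a_u$, the same contour argument gives an expansion with the same frequencies $x_u$.

Such expansions are unique, even if factors $\log s$ are allowed. Indeed, suppose the zero function had an expansion with a nonzero coefficient. Dividing by the largest scale $s^{-\gamma}$ or $s^{-\gamma}\log s$ present, we would obtain a nonzero finite sum $\sum_xb_xe^{\mathrm isx}$ tending to zero. This is impossible, because its mean square is $\sum|b_x|^2$. Eq. (2) follows. ∎

### A.2 Proof of Lemma 3.2

By continuity we may assume that the $\xi_u$ are distinct. Let $c=J\alpha$, and let $\mathcal A$ be the ring of rational functions of $z$ whose finite poles are among the $\xi_u$. For $p\in\mathcal A$ and $s>0$, set

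$$\mathcal L[p](s)=\Gamma(c)s^{-c}\oint e^{sz}p(z)\prod_u(z-\xi_u)^{-\alpha}dz,\qquad Tp=p'-\alpha p\sum_u\frac1{z-\xi_u}.$$

Differentiation under the integral and integration by parts give

$$\mathcal L[zp]=(\partial_s+c/s)\mathcal L[p],\qquad\mathcal L[Tp]=-s\mathcal L[p].\tag{6}$$

Weighting the Dirichlet law by $\beta_u$ raises its $u$th parameter by one and multiplies its mass by $\alpha/c$. So (4), after rescaling $z$, gives

$$f_{S,\alpha}=s\mathcal L[1],\qquad f_u=\alpha\mathcal L[(z-\xi_u)^{-1}].\tag{7}$$

Hence $(\partial_s+c/s-\xi_u)f_u=\alpha f_{S,\alpha}/s$. This is (3) for $s>0$, and both sides of (3) are entire. ∎

## Appendix B: Proofs in Section 4

### B.1 Proof of Proposition 1

**Lemma B.1.** *Let $y$ be holomorphic near $0$ with $sy'=(sX+B)y$, where $X,B$ are constant $N\times N$ matrices and no eigenvalue of $B$ lies in $\mathbb N$. Let $h=p_0y$ for a constant row vector $p_0$. If $h\not\equiv0$, then $\operatorname{ord}_0h\le\binom N2$.*

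*Proof.* For row vectors, put $\nabla p=sp'+p(sX+B)$, so that $s(py)'=(\nabla p)y$. The entries of $p_k=\nabla^kp_0$ are polynomials of degree at most $k$. Let $r\le N$ be maximal such that $p_0,\dots,p_{r-1}$ are independent over $\mathbb C(s)$. Their span $\mathcal V$ is stable under $\nabla$.

Let $\mathcal O$ be the ring of rational functions regular at $0$, a principal ideal domain. The quotient of $\mathcal O^N$ by $\mathcal V\cap\mathcal O^N$ is torsion-free, so $\mathcal V\cap\mathcal O^N$ is a direct summand. A basis of it forms an $r\times N$ matrix $Q$ with $Q(0)$ of rank $r$. Write $\nabla Q=CQ$, with $C$ over $\mathcal O$. Then $Q(0)B=C(0)Q(0)$, so every eigenvalue of $C(0)$ is an eigenvalue of $B$.

The vector $g=Qy$ is not identically zero, since $h$ is a combination of its entries. It satisfies $sg'=Cg$, so its order of vanishing at $0$ is an eigenvalue of $C(0)$. Therefore $g(0)\ne0$.

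Write the matrix with rows $p_0,\dots,p_{r-1}$ as $MQ$, with $M$ over $\mathcal O$. A nonzero maximal minor of this matrix is a polynomial of degree at most $\binom r2$, and is divisible by $\det M$ in $\mathcal O$. Hence $\operatorname{ord}_0\det M\le\binom r2$.

The entries of $Mg$ are $(s\partial_s)^kh$, which vanish to order at least $\operatorname{ord}_0h$. Multiplying by the adjugate shows that $(\det M)g$ does too. Since $g(0)\ne0$, we get $\operatorname{ord}_0h\le\binom r2$. ∎

Now fix $t$, and stack the systems (3) for all paths of $\omega$ and $\omega'$. This gives $N=R+R'$, and the eigenvalues of $B$ are $0$, $-J_j\alpha_j$ and $-J'_j\alpha'_j$. The function

$$h(s)=\int e^{\mathrm is\langle t,\eta\rangle}(G_\omega-G_{\omega'})(d\eta)$$

is a constant combination of the coordinates. For $k\le n$, the moment $\int\langle t,\eta\rangle^kdG_\omega$ equals $\mathbb E[t_{X_1}\cdots t_{X_k}]$, so it is a linear function of $P_{n,\omega}$. Thus $h$ vanishes to order at least $n+1$, and Lemma B.1 gives $h\equiv0$. As $t$ was arbitrary, $G_\omega=G_{\omega'}$. The argument also applies to degenerate parameters. ∎

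In Theorems 1 and 2, it now remains only to prove that (b) implies (c). We begin with Theorem 2, which is used for Theorem 1.

### B.2 Proof of Theorem 2

Fix a generic $t$. A *module* will mean a finite-dimensional $\mathbb C(s)$-space of meromorphic functions on $\mathbb C$ that is closed under differentiation. A nonzero module is *simple* if it has no proper nonzero submodule. By (3), the functions $f_u$ of a component span a module $M(S,\alpha)$.

**Step 1: if $\alpha\notin\mathbb N$, then $M(S,\alpha)$ is simple.** Let $N$ be a nonzero submodule, and put $\mathcal R=\{p\in\mathcal A:\mathcal L[p]\in N\}$. By (6), this vector space is stable under $T$ and under multiplication by $z$. The module $N$ contains a nonzero combination of the $f_u$ with polynomial coefficients. By (6) and (7), that combination is $\mathcal L[p]$ for some $p\ne0$. After clearing denominators, we see that $\mathcal R\cap\mathbb C[z]$ is a nonzero ideal. Let $q$ generate it.

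Suppose $q$ has a root $\zeta$ of multiplicity $k\ge1$. Then

$$\prod_{u:\,\xi_u\ne\zeta}(z-\xi_u)\cdot Tq$$

is a polynomial in $\mathcal R$. Its coefficient of $(z-\zeta)^{k-1}$ is a nonzero multiple of $k$ or of $k-\alpha$. It is therefore not divisible by $q$, a contradiction.

Hence $\mathcal R$ contains $\mathbb C[z]$, and also $T1$. Multiplying $T1$ by $\prod_{w\ne u}(z-\xi_w)$ and subtracting a polynomial shows that $(z-\xi_u)^{-1}\in\mathcal R$. By (7), $N$ contains every $f_u$.

**Step 2: the module determines $S$.** Let $\mathbb F$ be the space of formal series $\sum_\gamma b_\gamma s^{-\gamma}$, with $\gamma$ ranging over finitely many real progressions $\gamma_0,\gamma_0+1,\dots$. Rational functions act on it through their expansions at infinity. Define the *spectrum* of a module $M$ as the set of $\xi$ for which some nonzero $\mathbb C(s)$-linear map $\psi:M\to\mathbb F$ satisfies $\psi(g')=(\partial_s+\xi)\psi(g)$. Isomorphic modules have the same spectrum.

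We claim that for $\alpha\notin\mathbb N$ the spectrum of $M(S,\alpha)$ is $\{\xi_u:u\in S\}$. By Step 1, this module is spanned by $f_{S,\alpha}$ and its derivatives. So Lemma 3.1 gives each of its elements an expansion. The map $\psi_u$ that extracts the series multiplying $e^{s\xi_u}$ shows that $\xi_u$ is in the spectrum.

Conversely, given $\xi$ and $\psi$, the series $y_u=\psi(f_u)$ satisfy

$$(\xi_u-\xi)y_u=y_u'+s^{-1}\Big(J\alpha y_u-\alpha\sum_wy_w\Big).$$

The highest power of $s$ appearing in any $y_w$ is absent from the right side. Hence $\xi=\xi_u$ for some $u$, which proves the claim.

For $\alpha\in\mathbb N$, the integral (4) is a sum of residues. Then $f_{S,\alpha}$ lies in the sum of the simple modules $\mathbb C(s)e^{s\xi_u}$, each of which has a one-point spectrum.

**Step 3: splitting a relation.** Fix $S$. Let $g$ be the sum of $c_jf_{S_j,\alpha_j}$ over the indices with $S_j=S$ and $\alpha_j\notin\mathbb N$. Then $g$ lies in a finite sum of simple modules with spectrum $\{\xi_u:u\in S\}$. By the relation, and since $|S|\ge2$, it also lies in a finite sum of simple modules with other spectra.

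A simple submodule of a finite sum of simple modules is isomorphic to one of the summands. So the two sums intersect in zero, and $g=0$. The concentrations occurring in $g$ are distinct, and the smallest one with $c_j\ne0$ would leave an uncancelled leading term in the expansion. Thus all these $c_j$ vanish, which proves the second assertion.

Apply this to $G_\omega-G_{\omega'}$. Every component of $\omega$ occurs in $\omega'$ with the same probability. These probabilities sum to one, so $\omega'$ has no other component. ∎

### B.3 Proof of Theorem 1

**Lemma B.2.** *Let $u\in S\cap S'$, where neither set contains three collinear points. Suppose that $\alpha\ne1$, and that $E_u(S,\alpha)=cE_u(S',\alpha')$ for a constant $c$ and all generic $t$. Then $(S,\alpha)=(S',\alpha')$ and $c=1$.*

*Proof.* The leading terms give $(J-1)\alpha=(J'-1)\alpha'$. They also show that $\prod_{w\in S\setminus u}|d_{uw}|^\alpha$ and $\prod_{w'\in S'\setminus u}|d_{uw'}|^{\alpha'}$ are proportional functions of $t$. These vanish on exactly $J-1$ and $J'-1$ distinct hyperplanes. Hence $J=J'$, $\alpha=\alpha'$, and there is a bijection $w\mapsto w'$ with $d_{uw}=\lambda_wd_{uw'}$ for constants $\lambda_w$.

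The second terms now give

$$\alpha(1-\alpha)\sum_w\frac{1-\lambda_w}{d_{uw}}=0.$$

The summands have poles on distinct hyperplanes, so every $\lambda_w=1$. ∎

**The case (G2).** Discard the triples common to $\omega$ and $\omega'$. Suppose that $k$ and $k'$ paths remain. By total mass, either both numbers are zero or both are positive. Assume the latter.

Let $u$ be the leaf of a remaining path of $\omega$. It lies on no other path of $\omega$, and hence on no discarded path. By (2), it is a node of $\mathcal T'$. It is not a leaf of $\mathcal T'$, since Lemma B.2 would then give another common triple.

The nodes of $\mathcal T'$ on no discarded path form a set closed under taking descendants. This is a branching forest with $k'$ leaves, so it has fewer than $k'$ internal nodes. We have just found $k$ such nodes, so $k<k'$. Lemma B.2 needs only one of the two concentrations to differ from $1$, so the same argument gives $k'<k$. This contradiction proves the theorem under (G2).

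For (G1) we need a combinatorial lemma. Call a family of distinct $r$-element sets a *forest family* if its members can be written as lists, so that two lists sharing a point agree up to and including that point. Paths of equal length in a tree form such a family. The last point of a member belongs to no other member. Moreover, for any set $L$, the distinct traces $S\cap L$ of a given size again form a forest family.

**Lemma B.3.** *Let $\alpha\ge2$ and $r\ge2$ be integers. Let $\mathcal F$ be a finite family of affinely independent $r$-element sets that is a union of two forest families. Suppose there are nonzero constants $c_S$ such that, for all $u$ and all generic $t$,*

$$\sum_{S\ni u}c_S\prod_{w\in S\setminus u}d_{uw}^{-\alpha}=0,\qquad\sum_{S\ni u}c_S\Big(\prod_{w\in S\setminus u}d_{uw}^{-\alpha}\Big)\sum_{w\in S\setminus u}d_{uw}^{-1}=0.\tag{8}$$

*Then $\mathcal F$ is empty.*

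*Proof.* Colour the members red and blue so that each colour is a forest family. Suppose $\mathcal F\ne\emptyset$. We argue by induction on $r$.

If $r=2$, then $\mathcal F$ is a graph on $\bigcup\mathcal F$. The numbers $d_{uw}$ at a vertex $u$ are distinct, so (8) forces every degree to be at least three. Each colour is a disjoint union of stars. Hence at most a third of the vertices have red degree at least two, and likewise for blue. Some vertex therefore has degree at most two, a contradiction.

Let $r\ge3$. We first claim:

$$\text{no set }U\text{ with }2\le|U|<r\text{ is contained in exactly one member of }\mathcal F.\tag{9}$$

Suppose $U$ is such a set, and put $q=|U|$ and $L=\operatorname{aff}U$. By affine independence, each member has at most $q$ points in $L$. Choose $t_0$ so that $\langle t_0,\cdot\rangle$ equals a constant $\ell$ on $L$, and differs from $\ell$ at each point of $\bigcup\mathcal F$ outside $L$. For $q$-element sets $W\subset L$, define

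$$\kappa_W=\sum_{S:\,S\cap L=W}c_S\prod_{w\in S\setminus L}(\ell-\langle t_0,w\rangle)^{-\alpha}.$$

For $u\in L$, replace $t$ by $t_0+\epsilon t$ in (8). Multiply the two equations by $\epsilon^{(q-1)\alpha}$ and $\epsilon^{(q-1)\alpha+1}$ respectively, and let $\epsilon\to0$. The members with fewer than $q$ points in $L$ drop out. What remains is (8) for the sets $W$ with $\kappa_W\ne0$. These sets form a union of two forest families, so by induction there are none. But $\kappa_U$ is a single nonzero term. This proves (9).

Take a member $S$, say red, with last point $u$. By (8), some blue member contains $u$. Let $S'$ be any such member, let $a$ be its last point, and take any $x\in S'\setminus S$. The only red member containing $u$ omits $x$, and the only blue member containing $a$ is $S'$. So $\{u,a,x\}$ lies in exactly one member.

As $u\ne x$, (9) forces $r=3$ and $u,a,x$ to be distinct. In particular $a\in S$, since otherwise we could have taken $x=a$. Thus every blue member containing $u$ has its last point in $S\setminus u$.

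Write $S=\{u,a,b\}$ and $S'=\{u,a,x\}$. By (9), the pair $\{u,x\}$ lies in a second member, which must be the blue set $S''=\{u,b,x\}$ with last point $b$. No further member contains $u$, because both possible last points are used. The first equation in (8) becomes

$$c_Sd_{ux}^\alpha+c_{S'}d_{ub}^\alpha+c_{S''}d_{ua}^\alpha=0.$$

The forms $d_{ua}$ and $d_{ub}$ are independent. So the sum of the last two terms splits over $\mathbb C$ into $\alpha\ge2$ non-proportional linear factors. It cannot be a multiple of $d_{ux}^\alpha$, a contradiction. ∎

**The case (G1).** Suppose $G_\omega=G_{\omega'}$ but $\omega\not\simeq\omega'$. Collecting equal components gives a nonempty relation among distinct components, with nonzero coefficients. Colour a component red if it occurs in $\omega$, and blue otherwise. By Theorem 2, all concentrations in the relation are integers.

Let $r$ be the smallest size of a set in the relation. As in CLN, restrict the measures to the affine hull of one such set. Every component either has this hull or gives it mass zero. So we may assume that all sets have size $r$. By (2), the leaf of each path also lies on a path of the other colour.

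Suppose $r=2$. Then the sets of each colour form a star. Take a colour with at least as many sets as the other. One of its leaves lies in exactly one set of the other colour. This is clear if the other colour has a single set. Otherwise there are at least two leaves to choose from, and one of them is not the other root. Lemma B.2 now makes a red and a blue component equal, a contradiction.

Suppose $r\ge3$. Let $\alpha$ be the smallest concentration, and let $\mathcal F$ be the family of sets that have it. For any larger concentration, the series starts at order $s^{-(r-1)\alpha-2}$ or smaller. So the first two orders of (2) involve only $\mathcal F$. If $\alpha=1$, all of $\mathcal F$ is blue, and the leading term at a leaf cannot cancel. If $\alpha\ge2$, these two orders give (8), contradicting Lemma B.3. ∎

### B.4 Proof of Proposition 2

*Part 1.* Let $v$ be a deepest internal node. Its children $u_1,\dots,u_k$ are leaves, and $k\ge2$. Choose an affinely parametrized line $\gamma$ with $\gamma(0)$ interior to the simplex, and place all nodes other than $v,u_1,\dots,u_k$ generically. Put $u_j=\gamma(x_j)$, where the $x_j$ are small, distinct, nonzero and of both signs. Put $v=\gamma(x)$ with $|x|<\min_j|x_j|$. Since $V\ge\max_jJ_j$, (G1) and (G2) hold.

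Choose $\kappa_j>0$ with $\sum\kappa_j\operatorname{sgn}x_j=0$ and $\sum\kappa_j|x_j|=1$. Conditionally on passing through $v$, give the $j$th path probability $\kappa_j|x_j-x|$. Keep all other probabilities fixed.

When $\alpha=1$, the ratio $\beta_{u_j}/(\beta_{u_j}+\beta_v)$ is uniform and independent of the weights of the proper ancestors $w$ of $v$. A draw through $v$ is therefore

$$\sum_w\beta_ww+\Big(1-\sum_w\beta_w\Big)\gamma(Y),$$

where $Y$ is independent of these weights. The density of $Y$ at $y$ is $\sum_j\kappa_j\mathbf 1\{y\text{ lies between }x\text{ and }x_j\}$. By the sign condition, it does not depend on $x$.

*Part 2.* Take $N=2\alpha+2$ collinear topics, with coordinates $x_1<\dots<x_N$. The component on $\{x_k,x_l\}$, $k<l$, has density proportional to

$$\big((x-x_k)(x_l-x)\big)^{\alpha-1}\big(\mathbf 1_{x>x_k}-\mathbf 1_{x>x_l}\big).$$

All these densities lie in the span of the $N\alpha$ functions $(x-x_k)^e\mathbf 1_{x>x_k}$, with $\alpha-1\le e\le2\alpha-2$. Since $\binom N2>N\alpha$, they satisfy a nontrivial linear relation. Its positive and negative parts have equal mass, and normalize to the required mixtures.

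*Part 3.* We use an identity $p_1^\alpha+p_2^\alpha=p_3^\alpha+p_4^\alpha$. For $\alpha=2$, take

$$p_1=z+8,\quad p_2=8z-1,\quad p_3=4z+7,\quad p_4=7z-4.$$

For $\alpha=3$, take

$$\begin{aligned}p_1&=12z^2+19z-247,&p_2&=z^2-19z-2964,\\p_3&=10z^2+143z-2223,&p_4&=9z^2-143z-2470.\end{aligned}$$

To verify the cubic identity, put $q=z^2-247$. Then

$$p_1+p_2=13q,\qquad p_3+p_4=19q,\qquad13(p_1-p_2)^2-19(p_3-p_4)^2=1554q^2.$$

Now apply $4(a^3+b^3)=(a+b)^3+3(a+b)(a-b)^2$ and $19^3-13^3=3\cdot1554$.

In both cases all the roots are real and distinct. For $\alpha=3$ they are approximately $3.8,-5.4$; $64.8,-45.8$; $9.4,-23.7$; and $26.3,-10.4$. Embed them affinely in $\Delta^1$ as topics.

Let $l_k$ be the leading coefficient of $p_k$, and put $Z=l_1^\alpha+l_2^\alpha=l_3^\alpha+l_4^\alpha$. The tree of $\omega$ starts with a chain carrying the roots of $p_3p_4$. It then splits into two chains carrying the roots of $p_1$ and of $p_2$, with probabilities $l_2^\alpha/Z$ and $l_1^\alpha/Z$. Both paths have $J=3\deg p_1$ topics. By (1),

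$$\int(z-x)^{-J\alpha}G_\omega(dx)=\frac{(l_1l_2l_3l_4)^\alpha}{Z}\cdot\frac{p_1^\alpha+p_2^\alpha}{(p_1p_2p_3p_4)^\alpha}.$$

Define $\omega'$ by exchanging $(p_1,p_2)$ with $(p_3,p_4)$. The right side is unchanged, and its expansion at infinity determines all moments. So $G_\omega=G_{\omega'}$, although the paths differ. ∎

## Appendix C: Proofs in Section 5

### C.1 Proof of Theorem 3

Total variation cannot increase under marginalization, so we may take $n=n_0$. The map $\omega\mapsto P_{n,\omega}$ is smooth. Write $f_\omega=\sum_j\pi_jf_{S_j,\alpha_j}$.

**Step 1: if $\omega\in\Omega_0$ and $P_{n,\omega}=P_{n,\omega^*}$, then $\omega\simeq\omega^*$.** Under (H2), this is Theorem 1. Under (H1), Proposition 1 gives $f_\omega=f_{\omega^*}$. By Theorem 2, it suffices to show that $\omega$ is non-degenerate.

Fix a generic $t$. The modules $M(S_j^*,\alpha_j^*)$ are simple and pairwise non-isomorphic. Their sum is therefore direct, and each of its submodules is a sum of some of them. It follows that $f_{\omega^*}$ generates the whole sum. For each true topic $u$, the map $\psi_u$ is nonzero on this sum, so $\psi_u(f_{\omega^*})\ne0$. Hence the expansion of $f_{\omega^*}$ has $K$ distinct frequencies.

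A degenerate $\omega$ has at most $K-1$ distinct topics on paths of positive probability. After merging equal topics, the case of unequal parameters in Appendix A.1 shows that $f_\omega$ has at most $K-1$ frequencies. So $\omega$ is non-degenerate.

**Step 2: the differential is injective at each parameter equivalent to $\omega^*$.** Let dots denote derivatives in a tangent direction, and suppose $\dot P_n=0$. Fix a generic $t$. Then $\dot f_\omega$ vanishes at $s=0$ to order at least $n+1$.

Let $sy'=(sX+B)y$ be the stacked system (3). The vector $(y,\dot y)$ satisfies a system of the same form and of size $2R$. Its constant matrix is block triangular, with both diagonal blocks equal to $B$. Lemma B.1 gives $\dot f_\omega\equiv0$.

Consider a path $(S,\alpha,\pi)$ with leaf $u$, and differentiate (5). Only this path contributes at the frequency $\langle t,u\rangle$. Therefore

$$\big(\mathrm is\langle t,\dot u\rangle-(J-1)\dot\alpha\log s+b\big)F_u(1/s)+\dot F_u(1/s),\qquad b=\frac{\dot\pi}\pi+\frac{\dot A_u}{A_u},$$

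has zero expansion. Since $F_u(0)=1$ and $\dot F_u(0)=0$, we obtain in turn $\dot u=0$, $\dot\alpha=0$, $b=0$, and $(1-\alpha)_k\dot h_k=0$ for all $k$.

Under (H1), every $\dot h_k$ vanishes. The logarithmic derivative of their generating function gives

$$\sum_w\frac{\dot d_{uw}}{d_{uw}(d_{uw}-y)}=0$$

identically in $y$. The poles are distinct, so every $\dot d_{uw}=0$.

Under (H2), we have $\dot h_1=0$, that is, $\sum_w\dot d_{uw}/d_{uw}^2=0$ identically in $t$. The forms $d_{uw}$ are pairwise non-proportional. Clearing denominators shows that $d_{uw}^2$ divides the linear form $\dot d_{uw}$, which must then vanish.

In both cases every topic on the path has zero derivative, and $b=0$ gives $\dot\pi=0$. The path was arbitrary, so the tangent direction is zero.

**Step 3: the inverse bound.** Suppose that $d_{\sf TV}(P_{n,\omega_k},P_{n,\omega^*})/d_*(\omega_k)\to0$ along a sequence in $\Omega_0$. By compactness and Step 1, a subsequence converges to some $\tilde\omega\simeq\omega^*$. Since $d_*(\omega_k)\le\|\omega_k-\tilde\omega\|$, any limit of the unit vectors $(\omega_k-\tilde\omega)/\|\omega_k-\tilde\omega\|$ lies in the kernel of the differential at $\tilde\omega$. This contradicts Step 2. ∎

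### C.2 Proof of Theorem 4

Let $\hat P$ be the empirical distribution of the documents on the finite set $[V]^n$. Put $\delta=d_{\sf TV}(\hat P,P_{n,\omega^*})$, so that $m\delta^2=O_P(1)$. The likelihood is proportional to $\exp\{-m\,{\sf KL}(\hat P\Vert P_{n,\omega})\}$.

Pinsker's inequality and Theorem 3 give, on $\Omega_0$,

$${\sf KL}(\hat P\Vert P_{n,\omega})\ge C^2d_*(\omega)^2-2\delta^2.$$

On $\{d_*\le m^{-1/2}\}$, the entries of $P_{n,\omega}$ are bounded away from zero for large $m$. There, bounding ${\sf KL}$ by the $\chi^2$ divergence gives ${\sf KL}(\hat P\Vert P_{n,\omega})\le C'(\delta^2+1/m)$.

Use the first bound on the shells $k<\sqrt m\,d_*\le k+1$, and the second in the normalizing constant. The posterior probability in the theorem is then at most

$$e^{(2+C')m\delta^2+C'}\sum_{k\ge\lfloor M_m\rfloor}e^{-C^2k^2}\,\frac{\Pi\big(d_*\le(k+1)/\sqrt m\big)}{\Pi\big(d_*\le1/\sqrt m\big)}\ \le\ O_P(1)\sum_{k\ge\lfloor M_m\rfloor}e^{-C^2k^2}(k+1)^D.$$

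The last sum tends to zero as $M_m\to\infty$. ∎
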